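\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathsf{ReLU}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\dotspace}{\,\cdot\,}

\title{A Short Proof of the Sharp Representation Theorems\\ for Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresler and Nagaraj showed that a function whose Fourier transform has finite moments of orders $0$ and $1/K$ can be approximated to square loss $O((D/N)^{D/K})$ by $N$ $\R$ units in $D\le K$ layers, in any dimension. We give a self-contained proof of about one page, with the following features:
\begin{enumerate}
\item It uses a single waveform, the triangle wave, and treats all depths, frequencies and network sizes alike.
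\item One extremal choice replaces the random network and the separate probability estimates for its loss and its size.
\item With no further work, it gives the stronger rate found later by Liao and Ming.
\end{enumerate}
We also give a short proof of the matching lower bound.
\end{abstract}

\section{Introduction}

Barron \cite{barron} proved that one hidden layer of $N$ units achieves square loss $O(1/N)$, whatever the input dimension, if the Fourier transform of the target has a finite first moment. Telgarsky \cite{telgarsky} showed that extra layers make rapid oscillation cheap. Bresler and Nagaraj \cite{BN} connected these facts: with $D$ layers, a moment of order $1/D$ is enough for Barron's rate, and a moment of order $1/K\le 1/D$ gives the rate $(D/N)^{D/K}$.

Their proof writes the cosine as the mean of a random trapezoidal wave. This wave occupies the last layer, and triangle waves of matching heights and widths occupy the others. Four lemmas set up the construction. Frequencies are then sampled independently, which produces a network whose loss and size are both random. These are controlled by a variance bound, a fractional moment bound, two applications of Markov's inequality and a union bound. Depth one, frequency zero and small $N$ are each handled separately.

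Later work has strengthened the theorem along the same route. Liao and Ming \cite{LM} obtained the same rate from a moment of half the order. Liao, Ming and Yu \cite{LMY} extended this to $L^p$ and uniform approximation. The proof of their Theorem~3.1 is the most streamlined earlier argument that we know. It keeps both waveforms, the trapezoid identity and the two probability estimates, and it adds importance sampling. Song, Ko and Hong \cite{SKH} use a related pair of waveforms for deep networks of bounded width.

The proof given here draws on two other lines of work. First, a sinusoid can be recovered by integrating the shifts of any periodic function with nonzero first Fourier coefficient. This was used for shallow networks by Mhaskar and Micchelli \cite{MM} and by Siegel and Xu \cite{SX}. We apply it to the triangle wave, which also stands in for the sinusoid in \cite{DDFHP,SUV}. Second, greedy approximation is a classical alternative to sampling \cite{jones,barron,DT}. Our improvement step is that of Petrova's rescaled greedy algorithm \cite{petrova}, and weighing gain against cost is familiar from learning under a budget (see, e.g., \cite{GB}).

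In this paper we show that these ideas reduce the theorem of \cite{BN} to two elementary lemmas and a few inequalities. We claim no new rates. Our contribution is the proof, and in particular its way of meeting an exact budget when the building blocks have unbounded sizes. None of the cited results is assumed.

\paragraph{Organization.}
Section~\ref{sec:notation} fixes the setting and Section~\ref{sec:ideas} outlines the argument. The two theorems appear in Section~\ref{sec:results} and the two lemmas in Section~\ref{sec:technical}, with their short proofs in Appendix~\ref{sec:supp}. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.

\section{Notation, Networks, and Fourier Norms}
\label{sec:notation}

\paragraph{Notation.}
Fix $r>0$ and a probability measure $\mu$ on the Euclidean ball $B_d(r)=\{x\in\mathbb{R}^d:\|x\|\le r\}$. We write $\langle\dotspace,\dotspace\rangle_\mu$ and $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$, so the square loss of $\hat f$ is $\|f-\hat f\|_\mu^2$. We will use the inequality $(a+b)^p\le a^p+b^p$ for $a,b\ge0$ and $0<p\le1$.

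\paragraph{Networks.}
A layer of $n_i$ units is an affine map into $\mathbb{R}^{n_i}$ followed by $\R(t)=\max(0,t)$ in each coordinate. As in \cite{BN}, a network of depth $D$ is a composition of $D$ layers followed by a linear functional, and it has $n_1+\dots+n_D$ units. With $D$ fixed, let $\Net_n$ consist of the outputs of such networks with at most $n$ units, together with the zero function. (The last convention matters only if $n<D$.) Each $\Net_n$ is closed under scalar multiplication. Running two networks side by side shows that
\[
\Net_n+\Net_k\subseteq\Net_{n+k}\,.
\]

\paragraph{Fourier norms.}
The targets are real functions $f(x)=(2\pi)^{-d}\int e^{-i\langle\xi,x\rangle}F(d\xi)$, where $F$ is a finite complex measure on $\mathbb{R}^d$. Write $(2\pi)^{-d}F(d\xi)=e^{-i\theta(\xi)}\nu(d\xi)$ with $\nu\ge0$ and $\theta$ real. Taking real parts gives
\begin{equation}\label{eq:fourier}
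f(x)=\int c_\xi(x)\,\nu(d\xi)\,,\qquad c_\xi(x):=\cos\big(\langle\xi,x\rangle+\theta(\xi)\big)\,.
\end{equation}
The Fourier norms are $C_f^\alpha=\int\|\xi\|^\alpha\nu(d\xi)$, with $C_f^0=\nu(\mathbb{R}^d)$. For real $K\ge1$, the class $\mathcal{G}_K$ is defined by $C_f^0+C_f^{1/K}<\infty$. We also set
\[
w(\xi):=1+r\|\xi\|\,,\qquad M:=\int w(\xi)^{1/(2K)}\,\nu(d\xi)\,.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
M^2\le C_f^0\int w(\xi)^{1/K}\nu(d\xi)\le r^{1/K}C_f^{1/K}C_f^0+(C_f^0)^2\,.
\end{equation}

\section{Using One Waveform and No Sampling}
\label{sec:ideas}

The upper bound rests on three observations.
\begin{enumerate}
\item A triangle wave of frequency $\xi$ is computed exactly on $B_d(r)$ by $O(Dw(\xi)^{1/D})$ units.
\item A function that correlates with a cosine correlates at least as well with some triangle wave of the same frequency. So no layer ever has to imitate a cosine.
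\item By \eqref{eq:fourier}, the residual of a suitably scaled network correlates with some cosine. Adding the corresponding triangle wave lowers the loss enough to pay for the new units.
\end{enumerate}
To make the last item precise, we look at networks for which $(\text{size})^{D/K}\times(\text{loss})$ is at most a fixed number $B$, and take the largest one within the budget. Adding a wave preserves this property, so it must exceed the budget. The danger is that this happens only because the new wave is enormous. But a wave with $k$ units, chosen as below, removes at least a fraction $k^{D/K}\times(\text{loss})/B$ of the loss, and that fraction cannot exceed $1$. This remark takes the place of all tail estimates on the size.

\section{Main Results}
\label{sec:results}

\begin{theorem}\label{thm:upper}
Let $D,N_0$ be positive integers, let $K\ge D$, and let $\mu$ be any probability measure on $B_d(r)$. If $M<\infty$, then some $\hat f\in\Net_{N_0}$ satisfies
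\begin{equation}\label{eq:strong}
\|f-\hat f\|_\mu^2\le 6\pi^2\Big(\frac D{N_0}\Big)^{D/K}M^2\,.
\end{equation}
In particular, by \eqref{eq:cs}, for every $f\in\mathcal{G}_K$ there is $\hat f\in\Net_{N_0}$ with
\begin{equation}\label{eq:BN}
\|f-\hat f\|_\mu^2\le 6\pi^2\Big(\frac D{N_0}\Big)^{D/K}\big(r^{1/K}C_f^{1/K}C_f^0+(C_f^0)^2\big)\,.
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:upper}.

\begin{remark}
Inequality \eqref{eq:BN} is Theorem~1 of \cite{BN} in full, with $A_0=6\pi^2$. With $s=1/(2K)$, inequality \eqref{eq:strong} gives $L^2$ error $O((N_0/D)^{-sD})$ from a moment of order $s$ whenever $0<sD\le1/2$. This is the rate that \cite{LM} obtained on the cube. Our argument relies on the inner product and does not give the $L^p$ bounds for $p>2$ or the uniform bounds of \cite{LMY}.
\end{remark}

The next result, Theorem~2 of \cite{BN} with $B_0=1/56$, shows that \eqref{eq:BN} is sharp up to the constant.

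\begin{theorem}\label{thm:lower}
Let $D\le N_0$ be positive integers, let $K\ge D$, and let $\mu$ be the uniform probability measure on $[-r,r]$. There is a nonzero $f:\mathbb{R}\to\mathbb{R}$ in $\mathcal{G}_K$ such that every $\hat f\in\Net_{N_0}$ satisfies
\[
\|f-\hat f\|_\mu^2\ge\frac1{56}\Big(\frac D{N_0}\Big)^{D/K}\big(r^{1/K}C_f^{1/K}C_f^0+(C_f^0)^2\big)\,.
\]
\end{theorem}

The proof, in Section~\ref{sec:lower}, follows \cite{BN} in testing the network on a cosine with more periods than the network has affine pieces. Orthogonality replaces the analysis of crossings.

\begin{remark}
Here $f$ depends on $N_0$, as it does in the proof in \cite{BN}. This is unavoidable when $D<K$. Indeed, for a fixed $f\in\mathcal{G}_K$, applying \eqref{eq:strong} with $\max(D,K/2)$ in place of $K$ gives loss $o(N_0^{-D/K})$.
\end{remark}

\section{Technical Results}
\label{sec:technical}

Let $T:\mathbb{R}\to[0,\pi]$ be the triangle wave: the $2\pi$-periodic function with $T(t)=|t|$ on $[-\pi,\pi]$. For $\xi\in\mathbb{R}^d$ and $b\in\mathbb{R}$, put $T_{\xi,b}(x)=T(\langle\xi,x\rangle+b)$. We need two facts about these functions, both proved in Appendix~\ref{sec:supp}.

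\subsection{Triangle Waves as Networks}

The first is Telgarsky's folding construction \cite{telgarsky}. It comes from the identity $T(mT(t))=T(mt)$ for integers $m$.

\begin{lemma}[Folding]\label{lem:fold}
For all $\xi$ and $b$, the function $T_{\xi,b}$ agrees on $B_d(r)$ with a member of $\Net_k$, for some integer $k$ with $1\le k\le 3Dw(\xi)^{1/D}$.
\end{lemma}

\subsection{From Cosines to Triangle Waves}

The second is the shift averaging of \cite{MM,SX}, applied to $T$.

\begin{lemma}[Shifting]\label{lem:shift}
For all $\rho\in L^2(\mu)$ and $\xi\in\mathbb{R}^d$, there is $b\in\mathbb{R}$ with $|\langle\rho,T_{\xi,b}\rangle_\mu|\ge|\langle\rho,c_\xi\rangle_\mu|$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:upper}

We may assume $M>0$, since otherwise $f=0$. Put $p=D/K\le1$ and $B=\pi^2(3D)^pM^2$. As $3^p\le3$, it suffices to find a member of $\Net_{N_0}$ with loss at most $2B/N_0^p$.

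\paragraph{Choosing the network.}
Let $n$ be the largest integer in $\{0,\dots,N_0\}$ for which some $h\in\Net_n$ satisfies
\begin{equation}\label{eq:invariant}
n^p\,\|f-h\|_\mu^2\le B\,.
\end{equation}
It exists because $n=0$ qualifies. Replacing $h$ by its scalar multiple closest to $f$ preserves \eqref{eq:invariant} and makes the residual $\rho=f-h$ orthogonal to $h$. Let $E=\|\rho\|_\mu^2$. We will show that $N_0^pE\le2B$, and may assume $E>0$.

\paragraph{Finding a wave.}
By orthogonality, \eqref{eq:fourier} and Fubini's theorem,
\[
\int\langle\rho,c_\xi\rangle_\mu\,\nu(d\xi)=\langle\rho,f\rangle_\mu=E=\int\frac{E\,w(\xi)^{1/(2K)}}{M}\,\nu(d\xi)\,.
\]
So at some $\xi$ the integrand on the left is at least the one on the right. For this $\xi$, take $b$ from Lemma~\ref{lem:shift} and then $k$ from Lemma~\ref{lem:fold}. Let $g\in\Net_k$ agree with $T_{\xi,b}/\pi$ on $B_d(r)$. Then $\|g\|_\mu\le1$ and, since $k^p\le(3D)^pw(\xi)^{1/K}$,
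\[
\langle\rho,g\rangle_\mu^2\ge\frac{E^2w(\xi)^{1/K}}{\pi^2M^2}\ge yE\,,\qquad\text{where } y:=\frac{k^pE}{B}\,.
\]

\paragraph{Adding the wave.}
The function $h'=h+\langle\rho,g\rangle_\mu\,g$ lies in $\Net_{n+k}$, and
\begin{equation}\label{eq:loss}
0\le\|f-h'\|_\mu^2=E-\big(2-\|g\|_\mu^2\big)\langle\rho,g\rangle_\mu^2\le(1-y)E\,.
\end{equation}
In particular $y\le1$. Also, by \eqref{eq:invariant},
\begin{equation}\label{eq:size}
(n+k)^pE\le n^pE+k^pE\le(1+y)B\,.
\end{equation}
Together, \eqref{eq:loss} and \eqref{eq:size} give $(n+k)^p\|f-h'\|_\mu^2\le(1-y^2)B\le B$. Since $k\ge1$, the maximality of $n$ forces $n+k>N_0$. Now \eqref{eq:size} yields $N_0^pE\le2B$, so $\hat f=h$ satisfies \eqref{eq:strong}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

Let $L=\lfloor(2N_0/D)^D\rfloor$ and $f(x)=\cos(2\pi Lx/r)$. Here $\nu$ has mass $1/2$ at each of $\pm2\pi L/r$. Hence $C_f^0=1$ and $r^{1/K}C_f^{1/K}=(2\pi L)^{1/K}\le4\pi(N_0/D)^{D/K}$. The right side of the claimed inequality is therefore at most $(4\pi+1)/56<1/4$. We show that every $\hat f\in\Net_{N_0}$ has loss at least $1/4$.

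We first count affine pieces, as in \cite{telgarsky}. On an interval where the input to layer $i$ is an affine function of $x$, each of its $n_i$ units creates at most one breakpoint. By induction and the AM--GM inequality, the number of affine pieces of $\hat f$ is at most
\[
\prod_{i=1}^D(n_i+1)\le\Big(1+\frac{N_0}D\Big)^D\le\Big(\frac{2N_0}D\Big)^D.
\]
So $\hat f$ has fewer than $L$ breakpoints, and it is affine on at least $L$ of the $2L$ intervals $I_j=(jr/L,(j+1)r/L)$, $-L\le j<L$.

On each $I_j$ the function $f$ has mean zero and is even about the midpoint, so it is orthogonal there to every affine function. Whenever $\hat f$ is affine on $I_j$, we thus have
\[
\int_{I_j}(f-\hat f)^2\,d\mu\ge\int_{I_j}f^2\,d\mu=\frac1{4L}\,.
\]
Summing over $L$ such intervals gives $\|f-\hat f\|_\mu^2\ge1/4$. \qed

\appendix
\section{Supplementary Material}
\label{sec:supp}

\subsection{Triangle Waves as Networks - Proof}

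\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Let $m=\lceil2w(\xi)^{1/D}\rceil\le3w(\xi)^{1/D}$ and
\[
\phi(t)=m\,\R(t)+2m\sum_{j=1}^{m-1}(-1)^j\,\R(t-j\pi/m)\,.
\]
On $[0,\pi]$ we have $\phi(t)=T(mt)$, since both sides vanish at $0$ and have the same slopes. For every real $s$ we have $T(s)\in[0,\pi]$ and $T(s)\equiv\pm s\pmod{2\pi}$, so $\phi(T(s))=T(mT(s))=T(ms)$. Hence the $D$-fold composition $\phi^{\circ D}(t)$ equals $T(m^Dt)$ on $[0,\pi]$.

By periodicity we may take $b\in[r\|\xi\|,r\|\xi\|+2\pi)$. For $x\in B_d(r)$ we then have $0\le\langle\xi,x\rangle+b\le2\pi w(\xi)\le\pi m^D$, and so
\[
T_{\xi,b}(x)=\phi^{\circ D}\big(m^{-D}(\langle\xi,x\rangle+b)\big)\,.
\]
The right side is a network with $D$ layers of $m$ units, so $k=Dm$ works.
\end{proof}

\subsection{From Cosines to Triangle Waves - Proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
Since $T$ is periodic and even, for every real $t$,
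\[
\int_{-\pi}^{\pi}T(t+u)\cos u\,du=\int_{-\pi}^{\pi}|v|\cos(v-t)\,dv=2\cos t\int_0^\pi v\cos v\,dv=-4\cos t\,.
\]
Put $t=\langle\xi,x\rangle+\theta(\xi)$ and integrate against $\rho(x)\mu(dx)$ to get
\[
|\langle\rho,c_\xi\rangle_\mu|\le\int_{-\pi}^{\pi}\big|\langle\rho,T_{\xi,\theta(\xi)+u}\rangle_\mu\big|\,\frac{|\cos u|}{4}\,du\,.
\]
The weight $|\cos u|/4$ has integral $1$, so $b=\theta(\xi)+u$ works for some $u$.
\end{proof}

\end{document}
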